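# ASYMPTOTICALLY BEST BERRY–ESSEEN CONSTANTS FOR JACKKNIFED KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Rustagi and Dynin bounded the error of the normal approximation to a jackknifed kernel density estimate by an unspecified multiple of its Lyapunov fraction of order $2+\delta$. For $0<\delta\le1$ we find the asymptotically best multiple, uniformly over kernels, at each value of the argument. Both the standardized and the Studentized estimate are treated. For $\delta=1$ the best uniform constant is $2/(3\sqrt{2\pi})$ in both cases. For the standardized estimate the best non-uniform constant is 1. For $\delta<1$ the extremal kernels vary with the sample size. The method also gives the best constants, as the Lyapunov fraction tends to zero, for arbitrary sums and self-normalized sums of independent variables.

*Keywords and Phrases:* kernel density estimates, jackknife, asymptotically exact constants, Studentization, non-uniform bounds.

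## 1. Introduction

The bias of a kernel density estimate can be reduced by combining two bandwidths, as in Schucany and Sommers (1977). Rustagi and Dynin obtained such a combination from pseudovalues. Their Theorem 4.1 is a Berry–Esseen bound for it, with an unspecified constant, a known variance and no decay in the tails. Later work on density estimates includes Edgeworth expansions for fixed kernels under stronger regularity conditions; see Hall (1991) and Calonico, Cattaneo and Farrell (2018). The recent bounds of Chernozhukov, Chetverikov, Kato and Koike (2026) apply to many points at once. They are sharp in order but leave the constant unspecified.

The best constant as the Lyapunov fraction tends to zero is called asymptotically exact. For standardized sums with third moments it is $(3+\sqrt{10})/(6\sqrt{2\pi})$, by Esseen (1956) and Chistyakov (2002–03). For compound Poisson laws it is $2/(3\sqrt{2\pi})$, by Shevtsova (2014). Chistyakov (1990) studied the third-moment constant at a fixed argument $y$, which behaves like $|y|^{-3}$. For moments of order $2+\delta<3$, Shevtsova (2011, 2012) gave upper and lower estimates that do not meet. The non-uniform bounds of Nefedova and Shevtsova (2013) have constants above 10. For Student's statistic the rate is due to Bentkus and Götze (1996). Shao (2005) obtained the constant 25 for self-normalized sums, and Pinelis (2011) gave other explicit bounds.

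In this paper we replace the constant of Rustagi and Dynin by the asymptotically best function of the argument, and we allow the variance to be estimated. To our knowledge, the exact constants for $\delta<1$, the exact Studentized constants for all $\delta\le1$, and the non-uniform bound with constant $1+o(1)$ on the whole line are new, even for ordinary sums. For $\delta=1$ and known variance, our uniform constants are the known ones quoted above. The constants in our remainder terms are not evaluated, so the earlier numerical bounds remain useful when the Lyapunov fraction is not small.

The proof uses the leading terms of Hall (1982) and Hall and Wang (2004), and the smoothing method of Prawitz (1972, 1975). The main step is an expansion that is uniform over all laws and separates the effect of one large observation from the lattice effect of the small ones.

## 2. Pseudovalues

Let $X_1,\dots,X_n$ be independent with density $f$, and fix a point $x$. A kernel $K$ has order $r\ge1$ if its integral is 1, its moments of orders $1,\dots,r-1$ vanish, and its $r$th moment does not. Put $h=h_n$ and $\beta=h_n/h_{n-1}\ne1$.

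Let $f_n$ be the kernel estimate at $x$ with bandwidth $h_n$. Let $f^i_{n-1}$ be the estimate with bandwidth $h_{n-1}$ and with $X_i$ omitted. The pseudovalues are $(f_n-\beta^rf^i_{n-1})/(1-\beta^r)$, and their average is
$$f_J=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=\frac1hK_\beta\Big(\frac{x-X_i}h\Big),\qquad K_\beta(z)=\frac{K(z)-\beta^{r+1}K(\beta z)}{1-\beta^r}.$$
We estimate $\sigma^2=\operatorname{Var}f_J$ by $\hat\sigma^2=n^{-2}\sum(Y_i-f_J)^2$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, the errors to be bounded are
$$g_0(y)=P(f_J-Ef_J\le y\sigma)-\Phi(y),\qquad g_1(y)=P(f_J-Ef_J\le y\hat\sigma)-\Phi(y).$$

Throughout, $0<\delta\le1$ and $s=2+\delta$. Define
$$L=\frac{E|Y_1-EY_1|^s}{n^{\delta/2}(\operatorname{Var}Y_1)^{s/2}},\qquad \rho=\frac{(E|Y_1-EY_1|)^2}{\operatorname{Var}Y_1}.$$
Our bounds are stated in terms of $L$ and $\rho$. The following conditions are used to evaluate these two numbers.

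(i) $K$ is locally absolutely continuous away from 0, and $K_0(z)=\{zK'(z)+(r+1)K(z)\}/r$ satisfies $0<\int|K_0|^p<\infty$ for $p=2$ and $p=s$.

(ii) $f$ is bounded, and is continuous and positive at $x$.

(iii) $h\to0$, $nh\to\infty$ and $\beta\to1$.

The letters $c,C$ denote positive constants depending at most on $\delta$.

## 3. Properties of the Jackknifed Estimate

The first result identifies $L$ with the expression in the bound of Rustagi and Dynin.

**Theorem 3.1.** Under (i)–(iii), $\rho\to0$ and $L/L^*\to1$, where
$$L^*=\frac{\int|K_0|^{s}}{\{nhf(x)\}^{\delta/2}\,(\int K_0^2)^{s/2}}.$$

*Proof.* Differentiating $b^{r+1}K(bz)$ in $b$ gives, for $z\neq0$,
$$K_\beta(z)=\int_\beta^1 bK_0(bz)\,\frac{rb^{r-1}\,db}{1-\beta^r}.\tag{3.1}$$
This is an average of dilates of $K_0$, so $\|K_\beta-K_0\|_p\to0$ for $p=2,s$. By (ii), $h^{p-1}E|Y_1|^p\to f(x)\int|K_0|^p$. For every $A>0$, the Cauchy–Schwarz inequality gives
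$$\sqrt h\,E|Y_1|\le\sqrt{2Ah}\,\|f\|_\infty\|K_\beta\|_2+\|f\|_\infty^{1/2}\|K_\beta1_{\{|z|>A\}}\|_2.$$
Hence $E|Y_1|=o(h^{-1/2})$, and both assertions follow. ∎

We next expand the distribution function. The index $\theta$ is 0 for known variance and 1 for estimated variance. Put
$$R_0(y,u)=\Phi(y-u)-\Phi(y)+u\varphi(y)+\tfrac12yu^2\varphi(y),$$
$$R_1(y,u)=\Phi\big(y\sqrt{1+u^2}-u\big)-\Phi(y)+u\varphi(y),$$
$$a_0(y)=1-y^2,\qquad a_1(y)=1+2y^2,\qquad w_0(y)=\frac1{1+|y|^s},\qquad w_1(y)=1.$$

**Lemma 3.1.** For all real $y,u$:

(a) $|R_\theta(y,u)-a_\theta(y)\varphi(y)u^3/6|\le C(1+|y|)^4u^4$.

(b) $|R_\theta(y,u)|\le\min\{\frac23\varphi(0)|u|^3,\ Cu^2\}$.

(c) $|R_1(y,u)|\le C(1+y^2)\varphi(y)|u|^s$ and $|\partial_yR_1(y,u)|\le C(1+|y|)^3|u|^s$.

(d) $|R_0(y,u)|\le w_0(y)|u|^s$.

*Proof.* For $R_0$, (a) and (b) follow from Taylor's formula. For $R_1$, put $v=\sqrt{1+u^2}$, $t=v-yu$ and $m(t)=1-te^{(1-t^2)/2}$. Since $(yv-u)^2=y^2+t^2-1$,
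$$\partial_uR_1=\varphi(y)\{1-v^{-1}+v^{-1}m(t)\}.$$
We have $0\le m\le2$, $m(1)=m'(1)=0$ and $m''(1)=2$. Thus $\partial_uR_1\sim\varphi(y)(\frac12+y^2)u^2$ as $u\to0$. Together with $|\partial_u^4R_1|\le C(1+|y|)^4$, this proves (a).

The extrema of $m''(t)=(3t-t^3)e^{(1-t^2)/2}$ are at $t^2=3\pm\sqrt6$, which gives $|m''|<5/2$. Also
$$(t-1)^2\le(1+y^2)\{(v-1)^2+u^2\}\le(1+y^2)vu^2.$$
Therefore
$$0\le\partial_uR_1\le\varphi(y)\min\{2,\ (7+5y^2)u^2/4\}.$$
Since $(7+5y^2)e^{-y^2/2}/4\le\frac52e^{-3/10}<2$, we obtain (b) and the first part of (c). For the second part, use $|\partial_u^3\partial_yR_1|\le C(1+|y|)^3$ when $|u|\le1$, and $|\partial_yR_1|\le C|u|$ otherwise.

For (d) we may take $y\ge0$, because $R_0(-y,-u)=-R_0(y,u)$. We use $y\varphi(y)\le\varphi(1)<0.242$ and $y^3\varphi(y)<0.463$. If $y\le2$, then
$$|R_0|\le\frac{\varphi(0)|u|^3}6\le\frac{|u|^3}{1+y^3},\qquad |R_0|\le\frac{\{\varphi(1)+y\varphi(y)\}u^2}2\le\frac{u^2}{1+y^2}.$$
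Hölder's inequality gives $1+y^s\le(1+y^2)^{1-\delta}(1+y^3)^\delta$, and (d) follows.

Now let $y\ge2$, so that $w_0(y)\ge\frac45y^{-s}$. Let $\psi$ equal $0.4$ on $[0,1]$, $0.18$ on $(1,\sqrt3]$, and $\varphi''$ beyond $\sqrt3$. It is a nonincreasing majorant of $|\varphi''|$, and
$$\int_0^\infty z^2\psi(z)\,dz=\tfrac{0.4}3+0.06(3\sqrt3-1)+5\sqrt3\,\varphi(\sqrt3)+2\Phi(-\sqrt3)<\tfrac54.$$
For $|u|\le y$, Taylor's formula gives
$$|R_0|\le\tfrac12|u|^3\int_0^1(1-t)^2\psi(y(1-t))\,dt\le\tfrac58|u/y|^3,$$
which suffices. For $|u|\ge y$,
$$|u+\tfrac12yu^2|\varphi(y)\le6\varphi(2)(u/y)^2\le\tfrac13|u/y|^s.$$
If $u\le-y$, the remaining part of $R_0$ is at most $\Phi(-2)<0.03$, which again suffices. If $u\ge y$, the remaining part has the opposite sign and modulus at most $\Phi(u-y)$. This is below $0.6$ when $u\le y+\frac14$. For larger $u$ we have $u^sw_0(y)\ge1$. ∎

The next lemma follows the argument of Prawitz (1975). A prime on a random variable denotes an independent copy.

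**Lemma 3.2.** Let $\zeta_i$ be independent and centered, with $\sum E\zeta_i^2=1$ and $\ell=\sum E\zeta_i^4<\infty$. Put $k=\sum E\zeta_i^3$ and $\lambda=\frac12\sum E|\zeta_i-\zeta_i'|^3$. Then, for all $z$,
$$\Big|P\Big(\sum\zeta_i\le z\Big)-\Phi(z)-\tfrac16k(1-z^2)\varphi(z)\Big|\le\tfrac12\lambda\varphi(z)+C\ell.$$

*Proof.* We have $|k|\le\sqrt\ell$ and $\lambda\le4\sqrt\ell$, so we may suppose $\ell$ small. Let $F$ and $\chi$ be the distribution function and characteristic function of the sum. The inequality of Prawitz (1972) states that, for every $T>0$,
$$\frac12-\int_{-T}^Te^{-itz}Q(-t/T)\chi(t)\frac{dt}T\le F(z)\le\frac12+\int_{-T}^Te^{-itz}Q(t/T)\chi(t)\frac{dt}T.$$
The integrals are principal values, and
$$Q(t)=\tfrac12(1-|t|)+\tfrac i2\{(1-|t|)\cot\pi t+\pi^{-1}\operatorname{sgn}t\}.$$
On $[-1,1]$ we have $Q(t)=i/(2\pi t)+\frac12+O(|t|)$ and $|Q(t)|\le C(1-|t|)/|t|$.

Take $T=2\pi/\lambda\ge\ell^{-1/2}$ and write $d_i=|\zeta_i-\zeta_i'|$. The probability measure $\frac12\sum E[d_i^2;\,d_i\in\cdot\,]$ has mean $\lambda$. Since $1-\cos v\ge cv^2(1-|v|/2\pi)_+^2$, Jensen's inequality gives
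$$|\chi(t)|\le\exp\Big\{-\tfrac12\sum E(1-\cos td_i)\Big\}\le\exp\{-ct^2(1-|t|/T)^2\},\qquad |t|\le T.$$
Thus the range $\ell^{-1/8}\le|t|\le T/2$ contributes $O(\ell)$ to the integrals. The range $T/2\le|t|\le T$ contributes $O(T^{-2})=O(\ell)$.

For $|t|\le\ell^{-1/8}$, expanding the logarithms gives
$$\chi(t)=e^{-t^2/2}\{1+k(it)^3/6+O(\ell(t^4+t^6))\}.$$
By Fourier inversion, the two bounds on $F(z)$ are therefore $\Phi(z)+k(1-z^2)\varphi(z)/6\mp\pi\varphi(z)/T+O(\ell)$. ∎

Now let $\xi_1,\dots,\xi_n$ be any independent centered variables with $\sum E\xi_i^2=1$. Write
$$S=\sum\xi_i,\qquad V^2=\sum\xi_i^2,\qquad L=\sum E|\xi_i|^s,$$
with the convention $V^0=1$. For $\xi_i=(Y_i-EY_i)/(n\sigma)$, this $L$ is the one in Section 2. Put
$$\varepsilon=L^{1/12},\qquad M=\log(1/L),\qquad \bar\xi_i=\xi_i1_{\{|\xi_i|\le\varepsilon\}},\qquad \Lambda=\tfrac12\sum E|\bar\xi_i-\bar\xi_i'|^3.$$

**Theorem 3.2.** There is $L_0>0$, depending only on $\delta$, such that for $L\le L_0$, $\theta\in\{0,1\}$ and all $y$,
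$$\Big|P(S\le yV^\theta)-\Phi(y)-\sum ER_\theta(y,\xi_i)\Big|\le\tfrac12\Lambda\varphi(y)+CL^{26/25}w_\theta(y).\tag{3.2}$$

*Proof.* Let $B_i=\{|\xi_i|>\varepsilon\}$, and put
$$p=\sum P(B_i),\qquad\mu=\sum E\bar\xi_i,\qquad b=\sum E[\xi_i^2;B_i],\qquad\kappa=\sum E\bar\xi_i^3.$$
Each of $p$, $b$ and $\sum|E\bar\xi_i|$ is at most $L^{3/4}$. Moreover,
$$\sum E|\bar\xi_i|^3\le L,\qquad\sum E\bar\xi_i^4\le\varepsilon L,\qquad\max E\xi_i^2\le L^{2/3}.\tag{3.3}$$
In the first three steps $|y|\le M$. We call a term *negligible* if it is $O(M^jL^{25/24})$ for an absolute $j$. Such a term is $O(L^{26/25}w_\theta(y))$. Let $\bar S,\bar V$ be formed from the $\bar\xi_j$, and let $\bar S_i,\bar V_i$ be the same with the $i$th term omitted.

*Step 1: the large summands.* Let $I(\xi)$ be the indicator of $S\le yV^\theta$. Let $\xi^{[i]}$ be the vector $\bar\xi$ with its $i$th entry replaced by $\xi_i$, and let $\nu=\sum1_{B_i}$. The variable
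$$I(\xi)-I(\bar\xi)-\sum_i\{I(\xi^{[i]})-I(\bar\xi)\}$$
vanishes if $\nu\le1$ and is bounded in modulus by $2\nu(\nu-1)$. Hence
$$P(S\le yV^\theta)=P(\bar S\le y\bar V^\theta)+\sum E[H_i(\xi_i)-H_i(0);B_i]+O(p^2),$$
where $H_i(u)=P\{\bar S_i+u\le y(\bar V_i^2+u^2)^{\theta/2}\}$.

By the classical Berry–Esseen inequality, the distribution function of $\bar S_i$ is within $CL^{2/3}$ of $\Phi$. Also $E(\bar V_i^2-1)^2\le CL$, so $|\bar V_i^2-1|\le L^{1/3}$ except with probability $CL^{1/3}$. Since $|(\bar V_i^2+u^2)^{1/2}-(1+u^2)^{1/2}|\le|\bar V_i^2-1|$, we get
$$H_i(u)=\Phi(y(1+u^2)^{\theta/2}-u)+O(ML^{1/3})$$
uniformly in $u$. Up to a negligible term, therefore,
$$P(S\le yV^\theta)=P(\bar S\le y\bar V^\theta)+\sum E\big[\Phi(y(1+\xi_i^2)^{\theta/2}-\xi_i)-\Phi(y);B_i\big].\tag{3.4}$$

*Step 2: the small summands.* We use the usual linearization of a self-normalized sum, as in Jing, Shao and Wang (2003). Put $W=\bar S-\theta y(\bar V^2-1)/2$. Then
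$$\{\bar S\le y\bar V^\theta\}=\{W\le y-\theta y(\bar V-1)^2/2\}.\tag{3.5}$$
Apart from a constant, $W$ is the sum of the independent variables $\bar\xi_i-\theta y\bar\xi_i^2/2$, and $EW=\mu+\theta yb/2$.

By (3.3) and the bounds preceding it, the following hold up to negligible terms. The variance of $W$ is $1-b-\theta y\kappa$. The third central moments of its summands add to $\kappa$. Half the sum of their symmetrized third absolute moments is $\Lambda$. The sum of their fourth central moments is itself negligible.

Let $\tau=L^{25/24}$. For $|t|\le\tau$, again up to a negligible term,
$$\frac{y+t-EW}{\sqrt{\operatorname{Var}W}}=y-\mu+\tfrac12(1-\theta)yb+\tfrac12\theta y^2\kappa.$$
Since $a_\theta(y)=1-y^2+3\theta y^2$, Lemma 3.2 shows that $P(W\le y+t)$ differs from
$$\Phi(y)+\varphi(y)\{-\mu+\tfrac12(1-\theta)yb+\tfrac16a_\theta(y)\kappa\}\tag{3.6}$$
by at most $\Lambda\varphi(y)/2$ plus a negligible term.

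*Step 3: the quadratic term.* This step is needed only for $\theta=1$. Divide the indices into two groups, each contributing at least $1/4$ to $\operatorname{Var}W$. Write $\bar V^2-1=A_1+A_2$, where $A_j$ is $-b/2$ plus the sum of $\bar\xi_i^2-E\bar\xi_i^2$ over group $j$. Put $U_j=2MA_j^2$. Then $EU_j\le CM\varepsilon L$, and the quadratic term in (3.5) has modulus at most $\max(U_1,U_2)$.

Outside the two events $\{U_j>\tau,\ |W-y|\le U_j\}$, the event (3.5) lies between $\{W\le y-\tau\}$ and $\{W\le y+\tau\}$. Condition on group $j$ and apply the classical Berry–Esseen inequality to the other group. This gives
$$P(U_j>\tau,\ |W-y|\le U_j)\le CE[U_j+L;\,U_j>\tau]\le C(1+L/\tau)EU_j,$$
which is negligible. So the conclusion of Step 2 also holds for $P(\bar S\le y\bar V^\theta)$.

Insert (3.6) in (3.4). Since $-\mu=\sum E[\xi_i;B_i]$, the terms involving $B_i$ add to $\sum E[R_\theta(y,\xi_i);B_i]$. By Lemma 3.1(a), the term involving $\kappa$ differs negligibly from $\sum E[R_\theta(y,\xi_i);B_i^c]$. This proves (3.2) for $|y|\le M$.

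*Step 4: the tails.* For $\theta=1$, the result at $\pm M$ and Lemma 3.1(c) show that $P(S>MV)$ and $P(S\le-MV)$ are $O(L^{26/25})$. Monotonicity and Lemma 3.1(c) then give (3.2) for $|y|>M$.

Let $\theta=0$ and $y>M$, and put $q=Ly^{-s}$. We use the truncation argument of Fuk and Nagaev (1971). We have $e^v-1-v\le v^2$ for $v\le1$, and $e^v\le v^se^{ty/8}$ for $1<v\le ty/8$. So for $t>0$,
$$P(S\ge y,\ \max\xi_i\le y/8)\le\exp\{-ty+t^2+t^se^{ty/8}L\}.$$
Take $t=\min\{y/2,\ 4y^{-1}\log(1/q)\}$. The last term in the exponent is then bounded, and the probability is at most $C(e^{-y^2/4}+q^2)$.

Next, $\sum P(\xi_i>y/8)\le Cq$, and the distribution function of $S-\xi_i$ is within $CL^{2/3}$ of $\Phi$. Bonferroni's inequalities give
$$P(S>y)=\sum E[\Phi(\xi_i-y);\,\xi_i>y/8]+O(e^{-y^2/4}+q^2+L^{2/3}q).$$
The same holds for $P(S\ge y)$. Finally,
$$|R_0(y,u)+\Phi(u-y)1_{\{u>y/8\}}|\le Ce^{-y^2/4}|u|^s,$$
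by Taylor's formula for $u\le y/8$ and by the definition of $R_0$ otherwise. The left side of (3.2) is thus $O(L^{5/3}y^{-s})$. Changing the signs of the $\xi_i$ covers $y<-M$. ∎

**Corollary.** Let $\xi_i=(Y_i-EY_i)/(n\sigma)$. After decreasing $L_0$ if necessary, for $L\le L_0$,
$$|g_\theta(y)-nER_\theta(y,\xi_1)|\le\tfrac12\Lambda\varphi(y)+CL^{26/25}w_\theta(y).\tag{3.7}$$

*Proof.* Only $\theta=1$ needs an argument. Since $\hat\sigma^2/\sigma^2=V^2-S^2/n$, the event defining $g_1(y)$ is $\{S\le\tilde yV\}$, where $\tilde y=y(1+y^2/n)^{-1/2}$. Lyapunov's inequality gives $1/n\le L^2$.

If $|y|\le M$, then $|y-\tilde y|\le M^3L^2$. Apply (3.2) at $\tilde y$ and use Lemma 3.1(c). If $|y|>M$, then $|\tilde y|\ge M/2$. The normal tails, $\varphi$ and $nER_1$ are then $O(L^2)$ at both points, and (3.2) at $\tilde y$ again suffices. ∎

## 4. Berry–Esseen Bounds with Best Constants

Define
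$$D_\theta(y)=\sup_{u\ne0}\frac{|R_\theta(y,u)|}{|u|^{2+\delta}},$$
$$\Gamma_\theta(y)=\begin{cases}D_\theta(y),&\delta<1,\\[2pt] \max\{D_\theta(y),\ \tfrac16(3+|a_\theta(y)|)\varphi(y)\},&\delta=1,\end{cases}\qquad c_\theta(\delta)=\sup_y\Gamma_\theta(y).$$
Put $e_n=L^{(1-\delta)/25}$ if $\delta<1$, and $e_n=L^{1/25}+\rho$ if $\delta=1$. The next two theorems form the main result.

**Theorem 4.1.** For every kernel, density, sample size and pair of bandwidths with $L\le L_0$, for $\theta\in\{0,1\}$ and all $y$,
$$|g_\theta(y)|\le\{\Gamma_\theta(y)+Ce_nw_\theta(y)\}L.\tag{4.1}$$
In particular,
$$\sup_y|g_\theta(y)|\le\{c_\theta(\delta)+Ce_n\}L,\qquad |g_0(y)|\le\frac{(1+Ce_n)L}{1+|y|^{2+\delta}},\tag{4.2}$$
and
$$c_0(1)=c_1(1)=\frac2{3\sqrt{2\pi}}=0.2659\ldots$$
Under (i)–(iii), $e_n\to0$ and $L=(1+o(1))L^*$.

*Proof.* We always have $|nER_\theta(y,\xi_1)|\le D_\theta(y)L$ and $\Lambda\le4\varepsilon^{1-\delta}L$. So (3.7) gives (4.1) when $\delta<1$, and also when $\delta=1$ and $|y|>M$.

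Let $\delta=1$ and $|y|\le M$, and put $\bar L=\sum E|\bar\xi_i|^3$. By (3.7) and Lemma 3.1(a),
$$|g_\theta(y)|\le D_\theta(y)(L-\bar L)+\tfrac16\varphi(y)\{|a_\theta(y)\kappa|+3\Lambda\}+CL^{26/25}w_\theta(y).\tag{4.3}$$
Here $|\kappa|\le\bar L$. Expanding $(|\bar\xi_1|+|\bar\xi_1'|)^3$ gives $\Lambda\le\bar L+3E|\xi_1|$. Since $\rho=n(E|\xi_1|)^2$ and $(E\xi_1^2)^2\le E|\xi_1|\,E|\xi_1|^3$, we have $E|\xi_1|\le\rho L$. This proves (4.1).

Next, $|a_\theta(y)|\le1+2y^2$, so
$$\tfrac16(3+|a_\theta(y)|)\varphi(y)\le\tfrac23(1+y^2/2)\varphi(y)\le\tfrac23\varphi(0),$$
with equality at $y=0$. With Lemma 3.1(b), this gives the value of $c_\theta(1)$.

The second bound in (4.2) follows from Lemma 3.1(d) and
$$(1+|y|^3)(6+|a_0(y)|)\varphi(y)\le6.\tag{4.4}$$
For $|y|\le1$ the left side of (4.4) is at most $14\varphi(0)<6$. For $|y|\ge1$ it equals
$$(5+y^2)\varphi(y)+5|y|^3\varphi(y)+|y|^5\varphi(y)<1.46+2.32+1.84.$$
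The last assertion is Theorem 3.1. ∎

**Theorem 4.2.** Let $f$ satisfy (ii), and let $h_n=n^{-\alpha}$ with $0<\alpha<1$. Fix $r,\delta,\theta,y$ and a number $\gamma<\Gamma_\theta(y)$. There are compactly supported Lipschitz kernels $K^{(n)}$ of order $r$, and points $y_n\to y$, such that
$$L\to0,\qquad\rho\to0,\qquad\liminf_{n\to\infty}|g_\theta(y_n)|/L>\gamma.$$
If $\delta=1$ and $y=0$, the kernel can be taken independent of $n$. Neither $c_\theta(\delta)$ nor 1 can be replaced by a smaller constant in (4.2).

*Proof.* In this proof, $O$-terms may depend on the fixed quantities.

*A kernel.* We first construct a step function $J$, compactly supported in $(0,\infty)$, with values $0$ and $\pm v$, such that
$$\int J=1,\qquad\int z^kJ(z)\,dz=0\quad(1\le k\le r),\qquad\int z^r\log z\,J(z)\,dz\ne0.$$
We also require the proportion $\eta>0$ of its support on which it is negative to be as small as we please.

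Start with $1_{[1,2]}$. Add the signed indicators of the intervals from $Aj$ to $Aj+l_j$, for $1\le j\le r$. The conditions of vanishing moments read
$$\sum_{j=1}^r\int_0^{l_j}(j+t/A)^k\,dt=-A^{-k}\int_1^2z^k\,dz,\qquad1\le k\le r.$$
The matrix $(j^k)$ is invertible, so the implicit function theorem gives a solution with $l_j=O(1/A)$ for large $A$. The functions $z,\dots,z^r,z^r\log z$ are linearly independent on $(3,4)$. By the inverse function theorem, $r+1$ further short signed intervals there can make the last integral nonzero without changing these moments. Normalizing gives $J$.

Put $K(z)=rz^{-r-1}\int_0^zt^rJ(t)\,dt$ for $z>0$, and $K(z)=0$ otherwise. Then $K$ is Lipschitz with compact support, and $K_0=J$. Integration by parts gives
$$\int z^kJ=(1-k/r)\int z^kK,\qquad\int z^rK=-r\int z^r\log z\,J,$$
so $K$ has order $r$.

By (3.1), the $K_\beta$ are uniformly bounded and have supports in a fixed compact subset of $(0,\infty)$. Outside an exceptional set of length $O(|1-\beta|)=O(1/n)$, $K_\beta$ equals $J$ times a constant tending to 1. Let $N=nhf(x)\,|\{J\ne0\}|$.

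*One large observation.* Fix $u\ne0$, put $m=u\sqrt N$ and $b=1/(N\log N)$, and let
$$K^{(n)}(z)=\frac{K(z)+mK(-z/b)}{1+mb}.$$
This kernel has order $r$ for large $n$. The map $K\mapsto K_\beta$ is linear and commutes with dilations and reflection. Since $m^2b\to0$, we have $n\operatorname{Var}(hY_1)\sim v^2N$. Also $E|hY_1|=O(h)$, so $\rho\to0$.

The second part of the kernel gives $\xi_1=u+o(1)$ with probability asymptotic to $(1-\eta)/(n\log N)$. It gives $\xi_1=-u+o(1)$ with probability asymptotic to $\eta/(n\log N)$. Its exceptional set has probability $o(1/(n\log N))$, and $\xi_1$ is bounded there. All other outcomes contribute $O(N^{-\delta/2})$ to $nE|\xi_1|^s$.

Hence $L\sim|u|^s/\log N$ and $\Lambda=o(L)$. By (3.7),
$$g_\theta(y)/L\to\{(1-\eta)R_\theta(y,u)+\eta R_\theta(y,-u)\}/|u|^s.$$
Choosing $u$ and then $\eta$ proves the assertion whenever $\gamma<D_\theta(y)$.

*The lattice effect.* Let $\delta=1$ and use the fixed kernel $K$. Then $L\sim N^{-1/2}$, $\Lambda\le(1+o(1))L$ and $nE\xi_1^3\sim(1-2\eta)L$. Put $G=(1-2\eta)a_\theta(y)\varphi(y)/6$. By (3.7), for every sequence $y_n\to y$,
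$$|g_\theta(y_n)/L-G|\le\varphi(y)/2+o(1).\tag{4.5}$$

With probability $1-O(h)$, no point $(x-X_i)/h$ lies in the exceptional set. Condition on this event. The numbers $N_\pm$ of points where $J=\pm v$ are then trinomial. Their variances are asymptotic to $(1-\eta)N$ and $\eta N$, and their correlation tends to zero. Take an integer $k=E(N_+-N_-)+y\sqrt N+O(1)$, and consider the event
$$N_+-N_-=k,\qquad|N_--EN_-|\le\eta^{1/4}\sqrt N.$$
By the de Moivre–Laplace local theorem for multinomial laws, its probability is
$$(1+o(1))\,L\varphi(y)P(|Z|\le\eta^{1/4}),$$
where $Z$ is normal with mean $-\eta y$ and variance $\eta(1-\eta)$. The last factor is at least $1-(1+y^2)\sqrt\eta$.

On this event $f_J$ is constant, and $\hat\sigma^2$ is proportional to $k+2N_--k^2/n\sim N$. So either normalized statistic lies in a nonrandom interval that tends to $y$ and has length at most $C(1+|y|)\eta^{1/4}L$. Across a slightly larger interval, $g_\theta/L$ increases by at least $\varphi(y)-C(1+y^2)\eta^{1/4}-o(1)$.

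In view of (4.5), at one of the two endpoints
$$|g_\theta|/L\ge|G|+\varphi(y)/2-C(1+y^2)\eta^{1/4}-o(1).$$
Taking $\eta$ small proves the assertion whenever $\gamma<(3+|a_\theta(y)|)\varphi(y)/6$. At $y=0$ this last quantity equals $\Gamma_\theta(0)$.

Finally, $R_0(y,y+\sqrt y)\to-1$ as $y\to\infty$. Hence $\sup_y(1+|y|^s)\Gamma_0(y)\ge1$, and both constants in (4.2) are best possible. ∎

Theorem 3.2 does not require the summands to come from a kernel estimate, so it also settles the problem for general sums.

**Theorem 4.3.** Take upper limits over all finite families of independent centered variables with $\sum E\xi_i^2=1$. For $\theta\in\{0,1\}$,
$$\limsup_{L\to0}\frac{\sup_y|P(S\le yV^\theta)-\Phi(y)|}L=\begin{cases}c_\theta(\delta),&0<\delta<1,\\[4pt]\dfrac{3+\sqrt{10}}{6\sqrt{2\pi}},&\delta=1.\end{cases}$$
For $0<\delta\le1$,
$$\limsup_{L\to0}\frac{\sup_y(1+|y|^{2+\delta})|P(S\le y)-\Phi(y)|}L=1.$$

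*Proof.* For $\delta<1$, and for $\delta=1$ with $|y|>M$, the upper bounds follow from (3.2) as before. In the remaining case (4.3) holds for $P(S\le yV^\theta)-\Phi(y)$. We then need a moment inequality of the type used by Esseen (1956) and Shevtsova (2012).

For a centered $X$, put $m=EX_+=EX_-$, $A=EX_+^3$ and $B=EX_-^3$. Hölder's inequality gives
$$EX^2\le\sqrt m(\sqrt A+\sqrt B),\qquad m^{3/2}\le\sqrt A\,P(X>0),\qquad m^{3/2}\le\sqrt B\,P(X<0).$$
So $E|X|\,EX^2\le2\sqrt{AB}$. From $|X-X'|^3\le(X-X')^2(|X|+|X'|)$ we obtain, for real $a$,
$$|aEX^3|+\tfrac32E|X-X'|^3\le|a||A-B|+3(A+B)+6\sqrt{AB}\le(3+\sqrt{9+a^2})E|X|^3.$$
Apply this to each $\bar\xi_i-E\bar\xi_i$. Centering changes $\kappa$ and $\bar L$ negligibly. The braces in (4.3) are therefore at most $(3+\sqrt{9+a_\theta(y)^2})\bar L$ plus a negligible term. Now
$$3+\sqrt{9+a_\theta(y)^2}\le3+\sqrt{10}+2y^2\le(3+\sqrt{10})e^{y^2/2}.$$
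With Lemma 3.1(b), this gives the uniform upper bound. Lemma 3.1(d) and (4.4) give the non-uniform one.

The examples with one large observation in Theorem 4.2, inserted in (3.2), give all the lower bounds except the uniform one for $\delta=1$. For that bound take $y=0$, where $V$ plays no part, and use Esseen's binomial example. Let the success probability $p=1-q<\frac12$ be rational, with $np$ an integer. Esseen's lattice expansion gives
$$\frac{P(S\le0)-\frac12}L\to\frac{\varphi(0)(3+q-p)}{6(p^2+q^2)}.$$
Now let $p\to(4-\sqrt{10})/2$. ∎

**Remarks.**

(i) For a fixed kernel and $\delta<1$, conditions (i)–(iii) give $\sup_y|g_\theta(y)|=o((nh)^{-\delta/2})$. Indeed, by Lemma 3.1(b), for each $t>0$,
$$nE|R_\theta(y,\xi_1)|\le Ct^{1-\delta}L+CnE[|\xi_1|^s;|\xi_1|>t].$$
The last term is $o(L)$ because $\|K_\beta-K_0\|_s\to0$, and (3.7) applies. So for $\delta<1$ the extremal kernels must vary with $n$.

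(ii) No bound decaying in $y$ holds for $g_1$ in general. With a compactly supported kernel and small $h$, the window is empty with positive probability, and then $f_J=\hat\sigma=0$. If $Ef_J>0$, it follows that $g_1(y)$ does not tend to zero as $y\to-\infty$.

## References

Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* 24, 491–503.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chistyakov, G. P. (1990). On a problem of A. N. Kolmogorov. *Zap. Nauchn. Sem. LOMI* 184, 289–319.

Chistyakov, G. P. (2002–03). A new asymptotic expansion and asymptotically best constants in Lyapunov's theorem, I–III. *Theory Probab. Appl.* 46 and 47.

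Esseen, C.-G. (1956). A moment inequality with an application to the central limit theorem. *Skand. Aktuarietidskr.* 39, 160–170.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem.* Pitman.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* 22, 215–232.

Hall, P. and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's t statistic. *Ann. Probab.* 32, 1419–1437.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31, 2167–2215.

Nefedova, Yu. S. and Shevtsova, I. G. (2013). On nonuniform convergence rate estimates in the central limit theorem. *Theory Probab. Appl.* 57, 28–59.

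Pinelis, I. (2011). On the Berry–Esseen bound for the Student statistic. arXiv:1101.3286.

Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. *Skand. Aktuarietidskr.*, 138–154.

Prawitz, H. (1975). On the remainder in the central limit theorem, I. *Scand. Actuarial J.*, 145–156.

Rustagi, J. S. and Dynin, S. Bias reduction of kernel density estimates.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's Method and Applications*, 143–155. Singapore University Press.

Shevtsova, I. G. (2011). On the asymptotically exact constants in the Berry–Esseen–Katz inequality. *Theory Probab. Appl.* 55, 225–252.

Shevtsova, I. G. (2012). Moment-type estimates with asymptotically optimal structure for the accuracy of the normal approximation. *Ann. Math. Inform.* 39, 241–307.

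Shevtsova, I. G. (2014). On the accuracy of the normal approximation to compound Poisson distributions. *Theory Probab. Appl.* 58, 138–158.
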